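# DeepWalk as Matrix Factorization in Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepWalk [1] learns node vectors by running the Skip-Gram model of word2vec [2] on random walks. Following Levy and Goldberg [3], Yang and Liu [4] showed that with window $t$ its optimum factorizes the entrywise logarithm $M$ of $(A+\dots+A^t)/t$, where $A$ is the transition matrix. They assume that the dimension $d$ is so large that all inner products can be chosen freely. We remove this assumption for every connected graph and determine what that costs.

Let $\mathcal E_d(t)$ be the excess softmax loss in dimension $d$. Up to an additive 2, it is the mean absolute error of the learned factorization. We prove that for every $d\ge2$, the worst case of $\sum_{t\le n^2}\mathcal E_d(t)/t$ over weighted graphs with at most $n$ nodes is
$$\frac{\log^2 n}{d-1}+O(\log n\log\log n).$$
Hence, on average over window scales, dimension $\log n/\log\log n$ factorizes $M$ with error $O(\log\log n)$, and this order of dimension is necessary. For Negative Sampling the corresponding sum is $\Theta(\log\log n)$ already in dimension 3. In Section 3 we show that, at most window scales, a dimension independent of the graph reproduces $M$ to any fixed accuracy on most node-context pairs.

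## 1 Notation

The network $G=(V,E)$ is strongly connected and has at most $n$ nodes. It may be directed and weighted, and may have loops. Its transition matrix is $A$ and its stationary law is $\pi$. Logarithms are natural, $\ell=\log n$, and $n$ exceeds an absolute constant. We write Ent for Shannon entropy and KL for relative entropy.

Put $P_t=(A+\dots+A^t)/t$. In the infinite corpus of [4], the node-context pair $(v,c)$ has frequency $\pi_vP_t(v,c)$. Expectation under this law is $\mathbb E_t$. We write $\mathbb E_\otimes$ for independent $v,c\sim\pi$, and $\mathbb E_v$ for $v\sim\pi$.

An embedding consists of $|V|\times d$ matrices $W,H$ with rows $\vec v,\vec c$. Let $Z=WH^T$, $b_v=\log\sum_ce^{Z_{vc}}$ and $Q_{vc}=e^{Z_{vc}-b_v}$. The optimal losses for Negative Sampling with $k\ge1$ negative samples, and for softmax, are
$$J_d(t)=\inf_{W,H}\Big\{\mathbb E_t\log(1+e^{-Z})+k\,\mathbb E_\otimes\log(1+e^{Z})\Big\},\qquad L_d(t)=\inf_{W,H}\mathbb E_t[-\log Q].$$
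The subscript $\infty$ means that $Z$ is unrestricted. The excess losses are $\mathcal E^{NS}_d=J_d-J_\infty$ and $\mathcal E_d=L_d-L_\infty$. Taking $Z=0$ gives $J_d\le k+1$ and $L_d\le\ell$.

The unrestricted optima found in [4] are $M^{NS}_{vc}=\log\frac{P_t(v,c)}{k\pi_c}$ and, up to row shifts, $M_{vc}=\log P_t(v,c)$. Excess loss measures the distance to these matrices. An embedding with softmax loss $L$ has $L-L_\infty(t)=\mathbb E_t\log(P_t/Q)$. Since $P_t\log^+(Q/P_t)\le Q$ entrywise,
$$L-L_\infty(t)\ \le\ \mathbb E_t\big|(WH^T)_{vc}-b_v-M_{vc}\big|\ \le\ L-L_\infty(t)+2.\tag{1}$$
Similarly, with $\sigma$ the logistic function, Pinsker's inequality shows that the excess Negative Sampling loss of $Z$ is at least $2(\mathbb E_t+k\mathbb E_\otimes)(\sigma(Z)-\sigma(M^{NS}))^2$.

Finally, let $\Sigma_Nf=\sum_{t\le N}f(t)/t$. The *average over window scales* is $\Sigma_Nf/\Sigma_N1$, where $\Sigma_N1\sim\log N$. We seek the worst case of $\Sigma_N\mathcal E^{NS}_d$ and $\Sigma_N\mathcal E_d$ over all graphs.

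## 2 Proof

Qiu et al. [5] extended the identity of [4] to other embedding methods, and [6, 7] bounded the walk length needed for the pair frequencies to converge. These results do not quantify the effect of restricting $d$. Guarantees in low dimension are known for block models [8, 9, 10], for transition laws whose logarithm is assumed to have low rank [11], and for sparse or large-margin sign patterns [12, 13, 14]. For example, [12] represents a graph of maximum degree $\Delta$ in dimension $2\Delta+1$. For $P_t$, that method needs a dimension comparable to the size of a ball of radius $t$, which can be $n$. Our upper bounds make no structural assumption.

The idea is to build the embedding for window $t$ from the rows of $P_T$, for a longer window $T$. Both models use the following two estimates.

The first adapts the entropy method for random walks, in the form used by Benjamini, Duminil-Copin, Kozma and Yadin [15]. Let $(X_r)$ be the stationary walk and $h_r=\mathrm{Ent}(X_r\mid X_0)\in[0,\ell]$. By the Markov property,
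$$\mathbb E\,\mathrm{KL}\big(A^r(X_s,\cdot)\,\|\,A^{r+s}(X_0,\cdot)\big)=h_{r+s}-h_r,$$
so $h_r$ is nondecreasing. Recall that probability vectors satisfy $\frac14\|p-q\|_1^2\le\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$. Define
$$D_T(u,v)=\big\|\sqrt{P_T(u,\cdot)}-\sqrt{P_T(v,\cdot)}\big\|_2^2.$$

The function $(\sqrt a-\sqrt b)^2$ is convex and homogeneous, hence subadditive. Fix $0\le j\le T$. In $D_T(X_0,X_s)$, pair $A^r(X_s,\cdot)/T$ with $A^{r+s}(X_0,\cdot)/T$ for $j<r\le T-s$. Pair the remaining terms, at most $j+s$ on each side, with zero. Each increment of $h$ occurs at most $s$ times in $\sum_{j<r\le T-s}(h_{r+s}-h_r)$. Therefore
$$\mathbb E\,D_T(X_0,X_s)\le\frac{2j+s(2+h_T-h_j)}{T},\qquad\text{and with }j=0,\qquad\mathbb E_tD_T\le\frac{2\ell t}{T}.\tag{2}$$

The second estimate is telescoping over scales; see [16] for a related use of good scales. Let $f:\mathbb N\to[0,B]$ and $\Lambda\ge1$. For $a\ge0$ put $t(a)=\lfloor e^a\rfloor$ and $T(a)=\lfloor2\Lambda e^a\rfloor\ge\Lambda t(a)$. Then
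$$\Sigma_Nf\le B+\int_0^{\log(N+1)}\!\!f(t(a))\,da,\qquad\Big|\int_0^{\log(N+1)}\!\!\big(f(t(a))-f(T(a))\big)\,da\Big|\le B\log(2\Lambda).\tag{3}$$
The first inequality uses $1/t-\log(1+1/t)\le1/(2t^2)$. The second holds because $T(a)=t(a+\log(2\Lambda))$.

### 2.1 Negative Sampling

**Upper bound.** We use correlated sampling, as in Kleinberg and Tardos [17], realized by an exponential race. Take independent standard exponentials $(\xi_x)_{x\in V}$. For a probability vector $p$, let $z(p)=\arg\min_x\xi_x/p_x$. This node has law $p$. When $p_xq_x>0$, integrating over $\xi_x$ gives
$$\Pr[z(p)=z(q)=x]=\Big(\sum_y\max\Big\{\frac{p_y}{p_x},\frac{q_y}{q_x}\Big\}\Big)^{-1}\ge\frac{\min\{p_x,q_x\}}{\sum_y\max\{p_y,q_y\}}.$$
Summing over $x$ yields $\Pr[z(p)\ne z(q)]\le\|p-q\|_1$.

Partition $V$ into cells according to the label $z(P_T(v,\cdot))$. Let $\rho$ be the frequency of window-$t$ pairs whose members lie in different cells. By (2), $\mathbb E\rho\le2\sqrt{2\ell t/T}$.

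Define $\psi(a,b)=\inf_x\{a\log(1+e^{-x})+kb\log(1+e^x)\}$. It is concave, with $\psi(0,b)=0$ and $\psi(1,b)\le2\sqrt{kb}$. The infimum for $\psi(1,b)$ is attained at $x=-\log(kb)$. The function
$$S\mapsto\sum_{v,c}\pi_v\,\psi\big(S_{vc},(\pi S)_c\big)$$
is concave on stochastic matrices and equals $J_\infty(T)$ at $S=P_T$. The random 0/1 matrix sending each node to its label has mean $P_T$. So Jensen's inequality gives
$$\mathbb E\sum_{\text{cells }U}\pi(U)\,\psi(1,\pi(U))\le J_\infty(T).$$

Greedily merge the cells of mass below $\eta$ into groups of mass in $[\eta,2\eta)$, with at most one smaller group left over. The last sum grows by at most $2\sqrt{2k\eta}$, and $\rho$ does not grow. At most $1+1/\eta$ cells remain. Number them consecutively, let $i_v$ be the number of the cell $U_v$ containing $v$, and set
$$Z_{vc}=-\log(k\pi(U_v))-\theta(i_v-i_c)^2.$$
This is an embedding of dimension 3, with $\vec c=(1,i_c,i_c^2)$.

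Its loss is at most $\sum_U\pi(U)\psi(1,\pi(U))$ plus two corrections. Positive pairs in different cells add at most $\theta\eta^{-2}\rho$. Negative pairs in different cells add at most $(1+1/\eta)e^{-\theta}$. Thus
$$J_3(t)\le J_\infty(T)+2\sqrt{2k\eta}+(1+1/\eta)e^{-\theta}+2\theta\eta^{-2}\sqrt{2\ell t/T}.$$
For $0<\varepsilon\le1$, take $\eta=\varepsilon^2/(8k)$ and $\theta=\log(2/(\eta\varepsilon))$. With a constant $C_k$ depending only on $k$, we obtain
$$J_3(t)\le J_\infty(T)+3\varepsilon\qquad\text{whenever }T\ge C_k\varepsilon^{-11}\ell\,t.\tag{4}$$
Subtract $J_\infty(t)$, choose $\varepsilon=1/\log N$, and apply (3). For $N\ge n$ this gives $\Sigma_N\mathcal E^{NS}_3=O_k(\log\log N)$.

**Lower bound.** Friedman's theorem [18] states that, for fixed $\Delta\ge3$ and $\delta>0$, a random simple $\Delta$-regular graph has all nontrivial adjacency eigenvalues at most $2\sqrt{\Delta-1}+\delta$ in absolute value, with probability tending to one. So there is a 16-regular graph on $n$ nodes with $\|A-\Pi\|_{op}\le1/2$, where $\Pi=\mathbf 1\mathbf 1^T/n$. We call it *the expander*, and write $\mathbb E^{(s)}$ for expectation over $(v,c)=(X_0,X_s)$.

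Let $Z$ be any matrix of rank at most $d+1$, and let $B>0$. In the spirit of Forster [19], we rescale $Z$ before using the spectrum. Maximize
$$\frac{2B}n\sum_v(\log x_v+\log y_v)-\mathbb E_\otimes\big[x_v|Z_{vc}|y_c\big]$$
over $x,y\in(0,1]^n$. A maximizer exists, since the objective tends to $-\infty$ when a coordinate tends to zero. Put $\tilde Z_{vc}=x_vZ_{vc}y_c$.

The first-order conditions say that every row and column of $|\tilde Z|$ has mean at most $2B$, with equality if its scale factor is below 1. By the Schur test, $\|\tilde Z\|_{op}\le2Bn$. The nuclear norm of $\tilde Z$ is therefore at most $2Bn(d+1)$, and
$$|\mathbb E^{(s)}\tilde Z-\mathbb E_\otimes\tilde Z|=n^{-1}|\langle A^s-\Pi,\tilde Z\rangle|\le2^{1-s}(d+1)B.$$

Let $\alpha,\alpha'$ be the fractions of rows and columns with scale factor below 1. Their union contributes at least $2B\max\{\alpha,\alpha'\}$ to $\mathbb E_\otimes|\tilde Z|$, and at most $B(\alpha+\alpha')$ to $\mathbb E_\otimes\min\{|Z|,B\}$. Elsewhere $\tilde Z=Z$. Using $|\tilde Z|=2\tilde Z^+-\tilde Z$, we get
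$$\mathbb E_\otimes\min\{|Z|,B\}\le\mathbb E_\otimes|\tilde Z|\le2\,\mathbb E_\otimes Z^++\mathbb E^{(s)}Z^-+2^{1-s}(d+1)B.\tag{5}$$
Put $\beta_s=\min\{1,2^{1-s}(d+1)\}$. Then $\sum_{s\ge1}\beta_s\le s_0:=\log_2(d+1)+3$.

Take $B=1$. We have $\log(1+e^x)=x^++\log(1+e^{-|x|})$ and $\min\{|x|,1\}+2\log(1+e^{-|x|})\ge1$. Hence (5) gives
$$\mathbb E^{(s)}\log(1+e^{-Z})+k\,\mathbb E_\otimes\log(1+e^Z)\ge(1-\beta_s)/2.$$
Averaging over $s\le t$ yields $J_d(t)\ge(1-s_0/t)/2$.

Each row of $P_t$ has at most $e^{3t}$ nonzero entries. Taking $Z$ constant on these entries and tending to $-\infty$ elsewhere gives $J_\infty(t)\le2\sqrt{ke^{3t}/n}$. So $\mathcal E^{NS}_d(t)\ge3/8-o(1)$ for $4s_0\le t\le\ell/12$. If $d\le e^{\sqrt\ell}$, the sum of $1/t$ over this range is at least $\frac12\log\ell-O(1)$. We have proved the following.

**Theorem 1.** *Fix $k$. Every graph satisfies (4), and $\Sigma_N\mathcal E^{NS}_d=O_k(\log\log N)$ for $d\ge3$ and $N\ge n$. For $3\le d\le e^{\sqrt{\log n}}$, as $n\to\infty$,*
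$$\sup_G\Sigma_{n^2}\mathcal E^{NS}_d=\Theta_k(\log\log n).$$
*The lower bound holds on simple undirected graphs.*

### 2.2 Softmax

**Upper bound.** Let $m=d-1\ge1$ and $0<\varepsilon\le1$. Put $\eta=\varepsilon/n$ and $\lambda=\log(n/\varepsilon)\ge3$. Define
$$\kappa_T(v,u)=\sum_cP_T(v,c)\log\frac{P_T(v,c)}{P_T(u,c)+\eta},\qquad\iota_T(v)=\sum_cP_T(v,c)\log\frac{P_T(v,c)}{\pi_c+\eta}.$$
Then $-\log2\le\iota_T\le\lambda$. Since $0\le\sum_c\pi_c\log(1+\eta/\pi_c)\le\varepsilon$,
$$L_\infty(T)\le\mathrm{Ent}(\pi)-\mathbb E_v\iota_T(v)\le L_\infty(T)+\varepsilon.\tag{6}$$

We need two facts about $\kappa_T$:
$$\sum_u\pi_ue^{-\kappa_T(v,u)}\le e^{-\iota_T(v)},\qquad\kappa_T\le4\lambda D_T.\tag{7}$$
The first is a version of an inequality of Haussler and Opper [20]. It holds because $e^{-\kappa_T(v,u)}$ is a weighted geometric mean, hence concave in $P_T(u,\cdot)$, and $\pi P_T=\pi$.

For the second, consider $a\log\frac a{b+\eta}-a+b$ with $a,b\in[0,1]$ not both zero. If $a\le4b$, it is at most $(a-b)^2/b\le9(\sqrt a-\sqrt b)^2$. If $a>4b$, it is at most $\lambda a\le4\lambda(\sqrt a-\sqrt b)^2$. Now sum over $c$.

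Choose finitely many windows $T_i$ and levels $y_i>0$, and set
$$\theta_i=\frac{4\lambda(e^{2y_i/m}-1)}{y_i},\qquad F(v)=\bigoplus_i\sqrt{\theta_iP_{T_i}(v,\cdot)}.$$
We project at random, as is standard in low-dimensional metric embedding [21]. Let $g_v=\Gamma F(v)\in\mathbb R^m$, where $\Gamma$ has independent standard Gaussian entries. Use the $d$-dimensional vectors
$$\vec v=(g_v,1),\qquad\vec c=\big(g_c,\ \log\pi_c-\|g_c\|^2/2\big).$$
Then $Q_{vc}\propto\pi_ce^{-\|g_v-g_c\|^2/2}$, and the loss is
$$\mathrm{Ent}(\pi)+\tfrac12\mathbb E_t\|g_v-g_c\|^2+\mathbb E_v\log\sum_u\pi_ue^{-\|g_v-g_u\|^2/2}.$$

Average over $\Gamma$. The middle term becomes $\frac m2\sum_i\theta_i\mathbb E_tD_{T_i}$, and $\frac m2\theta_i\le4\lambda e^{2y_i/m}$. For the last term, concavity and monotonicity give $\frac m2\log(1+\theta_iD)\ge\min\{4\lambda D,y_i\}$ for all $D\ge0$. So for every $i$,
$$\mathbb E_\Gamma e^{-\|g_v-g_u\|^2/2}=\big(1+\|F(v)-F(u)\|^2\big)^{-m/2}\le e^{-\kappa_{T_i}(v,u)}+e^{-y_i}.$$
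Jensen's inequality, (2) and (7) now give
$$L_d(t)\le\mathrm{Ent}(\pi)+8\lambda^2\sum_ie^{2y_i/m}\frac t{T_i}+\mathbb E_v\min_i\log\big(e^{-\iota_{T_i}(v)}+e^{-y_i}\big).\tag{8}$$

First use the single level $y=\log(n/\varepsilon^2)$, for which $e^{-y}\le\varepsilon e^{-\iota_T}$. By (6),
$$L_d(t)\le L_\infty(T)+3\varepsilon\qquad\text{whenever }T\ge\frac8\varepsilon\log^2\!\Big(\frac n\varepsilon\Big)\Big(\frac n{\varepsilon^2}\Big)^{2/(d-1)}t.\tag{9}$$

Telescoping (9) would lose a factor 2 in the leading constant, so we use many levels at once. Take $\varepsilon=1$ and $y_i=i$ for $1\le i\le\lfloor\ell\rfloor$. Take $T_i\ge\Lambda_it$, where $\Lambda_i=8\ell^3e^{2i/m}$. The middle term of (8) is then at most 1.

Let $\nu(v)$ be the number of indices $i$ with $\iota_{T_i}(v)\ge i$. If $\nu(v)>0$, the largest such index is at least $\nu(v)$, so the minimum in (8) is at most $\log2-\nu(v)$. If $\nu(v)=0$, the minimum is at most $\log3$. Writing $\phi_i(T)=\pi\{v:\iota_T(v)\ge i\}$, we get
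$$L_d(t)\le\mathrm{Ent}(\pi)+1+\log3-\sum_i\phi_i(T_i).$$
Since $\iota_t\le\ell$, we also have $\mathbb E_v\iota_t\le1+\sum_i\phi_i(t)$. By (6), $L_\infty(t)\ge\mathrm{Ent}(\pi)-2-\sum_i\phi_i(t)$. Hence
$$\mathcal E_d(t)\le5+\sum_i\big(\phi_i(t)-\phi_i(T_i)\big).$$
Apply the first part of (3) to $\mathcal E_d$ and the second to each $\phi_i$. Since $\sum_i\log(2\Lambda_i)\le\ell(\ell+1)/m+\ell\log(16\ell^3)$, we obtain the main upper bound.

**Theorem 2.** *For every graph and every $d\ge2$, inequality (9) holds. Moreover, for every $N$,*
$$\sum_{t\le N}\frac{\mathcal E_d(t)}t\le\frac{\log^2n}{d-1}+3\log n\log\log n+5\log n+5\log(N+1).$$

**Lower bound.** We first show that the term $\ell\log\ell$ is necessary. On the expander, apply (5) with $B=\ell$ to the matrix $\log Q\le0$, which has rank at most $d+1$. We have
$$\mathbb E_\otimes\min\{-\log Q,\ell\}=\ell-\mathbb E_\otimes\log^+(nQ)\ge\ell-1.$$
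Therefore $\mathbb E^{(s)}[-\log Q]\ge(1-\beta_s)\ell-1$. Since $L_\infty(t)\le3t$,
$$\mathcal E_d(t)\ge(1-s_0/t)\ell-1-3t.\tag{10}$$
Summing over $4s_0\le t\le\ell/12$ gives $\Sigma_{n^2}\mathcal E_d=\Omega(\ell\log\ell)$ for $d\le e^{\sqrt\ell}$.

For the leading term, let $2\le d\le\ell$. Suppose that $P_t(v,c)\ge p\,\pi_c$ for all $v,c$, where $n^{-3}\le p\le1$. We claim that
$$L_d(t)\ge\mathrm{Ent}(\pi)-\frac m2\log\frac1p-O(d\log\ell).\tag{11}$$
It suffices to consider an embedding with loss $L\le\ell$. Put $Y=-\log Q\ge0$, so that $\mathbb E_\otimes Y\le\ell/p$.

*Step 1: bounded coordinates.* A finite set of vectors contains a basis of its span in which all its members have coordinates in $[-1,1]$. To see this, choose a basis of maximal volume and use Cramer's rule.

Let $V_1=\{v:\sum_c\pi_cY_{vc}\le\ell^2/p\}$. Choose such a basis among the rows of $Y$ indexed by $V_1$. It consists of at most $d+1$ rows $v_i$, and $Y_{vc}\le\sum_iY_{v_ic}$ for $v\in V_1$. Put
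$$B=(d+1)\ell^3/p,\qquad V_2=\Big\{c:\sum_iY_{v_ic}\le B\Big\}.$$
By Markov's inequality, $V_1$ and $V_2$ each have mass at least $1-1/\ell$. On $V_1\times V_2$ we have $0\le Y\le B$.

Fix $c_0\in V_2$ and choose such a basis among the vectors $\vec c-\vec c_0$ with $c\in V_2$. Let $x_c$ be the coordinate vector of $\vec c-\vec c_0$. Let $w_v$ list the inner products of $\vec v$ with the basis vectors; each is a difference of two entries of $Y$. After padding with zeros, for $v\in V_1$ and $c,c'\in V_2$,
$$Y_{vc'}-Y_{vc}=w_v\cdot(x_c-x_{c'}),\qquad x_c\in[-1,1]^d,\qquad\gamma_v:=\|w_v\|_\infty\le B.$$

*Step 2: classes.* We discretize position plus normal direction, as in Dudley's approximation of convex bodies [22]. The pairs $(v,c)\in V_1\times V_2$ with $\gamma_v\le1/d$ form one class. For the other pairs, put $u_v=w_v/\gamma_v$ and classify by:

- the first coordinate at which $u_v$ equals $\pm1$, together with its sign;
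- the integer $\lfloor\ell\log\gamma_v\rfloor$;
- the grid cube of side $(dB)^{-1/2}$ containing the other $m$ coordinates of $u_v+x_c$.

The number $K$ of classes is at most $1+2d(\ell\log(dB)+2)(4\sqrt{dB}+2)^m$. So $\log(K+1)\le\frac m2\log\frac1p+O(d\log\ell)$.

Let $(v,c)$ and $(v',c')$ lie in the same class of the second kind. Then
$$\frac{Y_{vc'}-Y_{vc}}{\gamma_v}+\frac{Y_{v'c}-Y_{v'c'}}{\gamma_{v'}}=(u_v-u_{v'})\cdot(x_c-x_{c'})\le\frac1B.$$
Indeed, the distinguished coordinate contributes zero, and each other coordinate contributes at most $1/(4dB)$ because $ab\le(a+b)^2/4$. Multiplying by $\max\{\gamma_v,\gamma_{v'}\}$ and using $Y\ge0$ gives
$$Y_{vc'}+Y_{v'c}\le e^{1/\ell}(Y_{vc}+Y_{v'c'})+4.\tag{12}$$
This also holds in the first class, where $|Y_{vc'}-Y_{vc}|\le2$.

*Step 3: entropy.* Draw a corpus pair and let $\mathcal C$ be its class. Pairs outside $V_1\times V_2$ receive an extra symbol, which has probability at most $2/\ell$. Given a proper class, draw an independent copy $(v',c')$. Gibbs' inequality and (12) give, conditionally on that class,
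$$\mathrm{Ent}(c)\le\mathbb EY_{vc'}\le e^{1/\ell}\,\mathbb EY_{vc}+2.$$
The extra symbol contributes at most 2 to $\mathrm{Ent}(c\mid\mathcal C)$. Therefore
$$\mathrm{Ent}(\pi)\le\log(K+1)+e^{1/\ell}L+4\le\log(K+1)+L+6,$$
which proves (11).

We apply (11) to two graphs. We may assume $d\le\ell/\log\ell$, since otherwise $\ell^2/m=O(\ell\log\ell)$.

*A complete graph with heavy loops.* Let $A=(1-\rho)I+\rho\Pi$ on $n$ nodes, with $\rho=n^{-2/m}$. Put $\tau=n^{2/m}/\ell$. For $t\le\tau$ we have $P_t=(1-p)I+p\Pi$ with $\rho t/4\le p\le\rho t$. Hence $L_\infty(t)\le\log2+p\ell\le2$, and (11) gives
$$\mathcal E_d(t)\ge\frac m2\log t-O(d\log\ell)\qquad(12\le t\le\tau).\tag{13}$$
Summing, we find
$$\Sigma_{n^2}\mathcal E_d\ge\frac m4\log^2\tau-O(d\log\ell\log\tau)=\frac{\ell^2}m-O(\ell\log\ell).$$

*A simple graph.* Let $r=\lfloor n^{1/d}\rfloor\ge\lfloor\ell\rfloor$ and $q=\lfloor(n-1)/r\rfloor$. Take $q$ cliques of size $r$, and join one node of each to a common hub. The hub has mass at most $2/r^2$, and every other node has mass at most $2/(qr)$. So $\mathrm{Ent}(\pi)\ge\ell-O(1)$.

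Let $A_0$ be the restriction of $A$ to one clique. A walk leaves its clique within $j\le r^2/4$ steps with probability at most $1/r+j/(r(r-1))\le1/2$. The entries of $A_0^2$ are at least $1/(2r)$. So the entries of $A_0^j$ are at least $1/(4r)$ for $2\le j\le r^2/4$.

Let $6\le s\le r^2/4$, and let $v,c$ be clique nodes. Paths that visit the hub exactly once, at a time in $[3,s-3]$, give $A^s(v,c)\ge(s-5)/(16qr^3)$. Also $A^s(v,\mathrm{hub})\ge1/(4r^2)$. A walk from the hub enters a clique in one step. Hence $A^s(v,c)\ge(s-6)\pi_c/(32r^2)$ for all nodes $v,c$. It follows that
$$P_t(v,c)\ge\frac t{256r^2}\,\pi_c\qquad(12\le t\le\tau:=r^2/\ell).$$

For such $t$, the stationary walk meets the hub by time $t$ with probability at most $4/\ell$. Thus $L_\infty(t)\le\log2+\log r+4$. Since $d\log r\le\ell$, inequality (11) again gives (13), now with $\log\tau=2\ell/d-O(\log\ell)$. Summing gives $\Sigma_{n^2}\mathcal E_d\ge m\ell^2/d^2-O(\ell\log\ell)$.

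Combining the three examples with Theorem 2 determines the worst case.

**Theorem 3.** *Uniformly in $d\ge2$, over graphs with at most $n$ nodes,*
$$\sup_G\sum_{t\le n^2}\frac{\mathcal E_d(t)}t=\frac{\log^2n}{d-1}+O(\log n\log\log n).$$
*Over simple undirected graphs, the supremum is at least $\frac{d-1}{d^2}\log^2n-O(\log n\log\log n)$. For $2\le d\le e^{\sqrt{\log n}}$, both suprema are*
$$\Theta\Big(\frac{\log^2n}d+\log n\log\log n\Big).$$

## 3 Discussion

By (1) and Theorem 3, no fixed dimension keeps the mean absolute error bounded on all graphs. We now show that a fixed dimension does suffice if a small fraction of the pairs may be ignored. Define
$$\delta_d(t)=\inf_{W,H}\mathbb E_v\|Q(v,\cdot)-P_t(v,\cdot)\|_1.$$
Let $d\ge5$, $K=\lfloor(d-1)/2\rfloor$, $\Lambda=\log^2d$ and $s=t/\Lambda$. The matrix $R_x=(I+x(I-A))^{-1}$ is the transition matrix for a geometric number of steps with mean $x$. Its entries are positive. We reuse the race of Section 2.1.

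> **Algorithm 1: a sparse block approximation of $P_t$**
> 1. Label each context $c$ by $z_c=z(R_s(c,\cdot))$. Let $U_c$ be the cell of contexts with the same label.
> 2. Set $\bar P(v,c)=P_t(v,U_c)\,\pi_c/\pi(U_c)$.
> 3. In row $v$, keep the $K$ labels $x$ with the smallest $\xi_x/R_t(v,x)$, and renormalize. If no mass is kept, use the row $\pi$.

The output is a limit of $d$-dimensional softmax matrices, by the polynomial construction of Alon, Frankl and Rödl [23]. Identify the labels with distinct real numbers and put $\vec c=(z_c,\dots,z_c^{2K},\log\pi_c)$. Up to a row shift, $\vec v$ can realize
$$\log\pi_c+f_v(z_c)-\beta\prod_x(z_c-x)^2.$$
Here $x$ ranges over the kept labels whose cells $U$ have $P_t(v,U)>0$, and the polynomial $f_v$ interpolates $\log(P_t(v,U)/\pi(U))$ at these labels. Let $\beta\to\infty$.

*The error of line 2.* Let $p_c^*$ be the law of $v$ given $c$ in the corpus. It is a row of $P_t$ for the reversed walk, which has the same entropies $h_r$. Apply (2) to the reversed walk with $T=t$ and $j=\lfloor s\rfloor$, and average over the geometric lag. With $c\sim\pi$, this gives
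$$\mathbb E\|p_c^*-p^*_{z_c}\|_1\le2\sqrt{(4+h_t-h_{\lfloor s\rfloor})/\Lambda}.$$
Line 2 replaces $p_c^*$ by its $\pi$-average over $U_c$. By convexity and the triangle inequality, the expectation of $\mathbb E_v\|\bar P(v,\cdot)-P_t(v,\cdot)\|_1$ is at most twice this bound.

*The error of line 3.* We use the Poisson matching argument of Li and Anantharam [24]. Let $p,q$ be probability vectors with $q>0$. Put $z=z(p)$ and $\omega=\xi_z/p_z$. Then $\omega$ is a standard exponential independent of $z$. Given both, the variables $\xi_x-\omega p_x$ for $x\ne z$ are standard exponentials.

So $\xi_x/q_x<\xi_z/q_z$ has conditional probability at most $\omega q_xp_z/q_z$. Given $z$, the expected number of such $x$ is at most $p_z/q_z$. The probability that $z$ is not among the first $K$ labels in the order $\xi/q$ is therefore at most
$$\sum_zp_z\min\Big\{1,\frac{p_z}{Kq_z}\Big\}\le\frac{\sum_zp_z\log(1+p_z/q_z)}{\log(1+K)}\le\frac{\mathrm{KL}(p\|q)+1}{\log(1+K)}.$$

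We apply this with $p=R_s(c,\cdot)$ and $q=R_t(v,\cdot)$. Let $g(x)=\mathbb E_v\mathrm{Ent}(R_x(v,\cdot))$. The stochastic matrix $S=\frac stI+(1-\frac st)R_t$ satisfies $SR_s=R_t$ and $\pi S=\pi$. Hence
$$\sum_{v,c}\pi_vS_{vc}\,\mathrm{KL}\big(R_s(c,\cdot)\,\|\,R_t(v,\cdot)\big)=g(t)-g(s).$$
This identity holds for all real $0<s<t$, so $g$ is nondecreasing. For our choice of $s$ we have $S\ge R_t/2\ge P_t/(4e)$ entrywise. The expected discarded mass is thus at most
$$\frac{4e(g(t)-g(s))+1}{\log(1+K)},$$
and the $\ell_1$ error of line 3 is at most twice that mass.

*Summation.* Put $f(x)=h_{\lfloor x\rfloor}+g(x)$, a nondecreasing function with values in $[0,2\ell]$. We have shown that
$$\delta_d(t)=O\Big(\frac{1+f(t)-f(t/\Lambda)}{\log d}\Big).$$
For each level $y$, any two integers $t$ with $f(t/\Lambda)\le y<f(t)$ have ratio below $\Lambda$. Their reciprocals sum to at most $1+\log\Lambda$. Integrating over $y$ gives $\sum_t(f(t)-f(t/\Lambda))/t\le2\ell(1+\log\Lambda)$.

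Finally, for $\varepsilon\le1$, an entry with $|\log(Q/P_t)|>\varepsilon$ has $|Q-P_t|\ge\varepsilon P_t/2$. Markov's inequality then gives the last assertion below.

**Theorem 4.** *For every graph, $d\ge5$ and $N\ge n$,*
$$\frac{\Sigma_N\delta_d}{\Sigma_N1}=O\Big(\frac{\log\log d}{\log d}\Big).$$
*Consequently, for each $\varepsilon>0$ there is a dimension $d(\varepsilon)$, independent of the graph, with the following property. There are embeddings of this dimension, one for each window, such that*
$$\big|(WH^T)_{vc}-b_v-M_{vc}\big|\le\varepsilon$$
*with probability at least $1-\varepsilon$, when $t\le N$ is drawn with probability proportional to $1/t$ and $(v,c)$ is drawn from the corpus.*

Theorem 4 asserts that such embeddings exist. Theorems 1–3 concern the optimum of the DeepWalk objective itself, so they also describe its near-minimizers. All four use the infinite corpus, and none asserts that a training algorithm reaches the optimum.

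The average over windows cannot be replaced by a maximum. For $d\le e^{\sqrt\ell}$ and $t=\lceil\ell^{3/4}\rceil$, inequality (10) gives $\mathcal E_d(t)=(1-o(1))\log n$ on the expander.

What holds at every window is the comparison in (4) and (9): low-dimensional DeepWalk does nearly as well as the unrestricted factorization does at a longer window. For fixed $d$, the factor $\log n$ in (4) is necessary, as the expander shows with $t=\lceil4s_0\rceil$ and $T=\lfloor\ell/12\rfloor$. The exponent $2/(d-1)$ in (9) is also optimal. To see this, use (13) on the complete graph with loops, with $t=\lceil n^\delta\rceil$ for small $\delta>0$ and $T=\lfloor\tau\rfloor$.

With $d=3$ and $N=n^2$, the average excess Negative Sampling loss is $O_k(\log\log n/\log n)$ on every graph, and so tends to zero.

With $d=\lceil\log n/\log\log n\rceil$ and $N=n^2$, the softmax optimum factorizes $M$ with average absolute error $O(\log\log n)$ on every graph, although the entries of $M$ can have mean size $\log n$. By Theorem 3, no smaller order of dimension achieves this error, and dimension $e^{\sqrt{\log n}}$ improves the worst case by at most a constant factor.

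## References

[1] B. Perozzi, R. Al-Rfou, S. Skiena. DeepWalk: online learning of social representations. KDD, 2014.

[2] T. Mikolov, I. Sutskever, K. Chen, G. Corrado, J. Dean. Distributed representations of words and phrases and their compositionality. NIPS, 2013.

[3] O. Levy, Y. Goldberg. Neural word embedding as implicit matrix factorization. NIPS, 2014.

[4] C. Yang, Z. Liu. Comprehend DeepWalk as matrix factorization. arXiv:1501.00358.

[5] J. Qiu, Y. Dong, H. Ma, J. Li, K. Wang, J. Tang. Network embedding as matrix factorization: unifying DeepWalk, LINE, PTE, and node2vec. WSDM, 2018.

[6] J. Qiu, C. Wang, B. Liao, R. Peng, J. Tang. A matrix Chernoff bound for Markov chains and its application to co-occurrence matrices. arXiv:2008.02464.

[7] D. Kloepfer, A. I. Aviles-Rivero, D. Heydecker. Delving into deep walkers. arXiv:2107.10014.

[8] Y. Zhang, M. Tang. Exact recovery of community structures using DeepWalk and node2vec. arXiv:2101.07354.

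[9] A. Barot, S. Bhamidi, S. Dhara. Community detection using low-dimensional network embedding algorithms. arXiv:2111.05267.

[10] C. Harker, A. Bhaskara. Convergence guarantees for the DeepWalk embedding on block models. arXiv:2410.20248.

[11] Y. M. Choi, F. Wang, R. Huang. Training dynamics of large state-transition models. arXiv:2611.30005.

[12] S. Chanpuriya, C. Musco, K. Sotiropoulos, C. E. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. arXiv:2006.05592.

[13] S. Chanpuriya et al. Exact representation of sparse networks with symmetric nonnegative embeddings. arXiv:2111.03030.

[14] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.

[15] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. Ann. Probab., 2015.

[16] S. Ganguly, J. R. Lee, Y. Peres. Diffusive estimates for random walks on stationary random graphs of polynomial growth. arXiv:1609.04040.

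[17] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.

[18] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc., 2008.

[19] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. System Sci., 2002.

[20] D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. Ann. Statist., 1997.

[21] J. Matoušek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. Comment. Math. Univ. Carolin., 1990.

[22] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.

[23] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.

[24] C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. IEEE Trans. Inform. Theory, 2021.
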